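# The Price of Censoring in Non-Parametric Inventory Planning with Serially Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager runs a lost-sales system with instantaneous replenishment for $T$ independent seasons of $K$ periods each. Demands within a season are dependent, their law is unknown, and only sales are recorded. The benchmark is the best policy that knows the law and also sees only sales. When demand is a first-order Markov chain on the integers and storage capacity is $N$, we attain average regret of order $N\sqrt{N/T}$. When demand is a Markov chain on $[0,1]$ with $\beta$-Hölder transition densities, $\beta\le1$, we attain $T^{-\beta/(2\beta+1)}$. Up to factors polynomial in $K$ and logarithms, both rates are optimal for $K\ge2$ and $T\ge N\ge2$, even for a manager who observes all demand. Hidden dependence is different. For binary demand driven by a hidden eight-state chain, with suitable costs and $K$ of order $\log T$, the minimax rate is $T^{-1/3}$ up to logarithms, whereas demand data would give $T^{-1/2}$. The results are statistical: the running time of our policy is exponential in $K$.

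*Key words:* Censored Demand; Markov Demand; Markov-Modulated Demand; Minimax Regret

*MSC Subject Classification:* Primary: 90B05; Secondary: 90C40, 62M05

## 1. Introduction

A stock-out hides the size of demand. Huh and Rusmevichientong [14] showed that this need not slow learning when demands are independent and identically distributed. The sale in a period yields an unbiased subgradient of the newsvendor cost, and gradient descent does the rest. Since then, censoring has been found to cost little or nothing in a number of inventory models.

Serial dependence removes the basis of that argument. A stock-out now also hides the variable on which the next forecast depends. The stocking level decides what the manager will know, so the optimal policy is no longer a fractile rule. Nor does a policy that stocks more today reveal the cost of one that stocks less, because the two will stock differently tomorrow. We ask whether censoring remains free in this setting.

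We consider seasons $t=1,\dots,T$ whose demand vectors are independent copies of $(D_1,\dots,D_K)$. Let $C_t$ be the cost of season $t$ under a policy $\phi$ that uses only past sales. Let $C^*$ be the least expected cost of a season over all policies that know the demand law and observe only sales. The average regret is

$$\Delta_T(\phi)=E\Big[\frac1T\sum_{t=1}^TC_t\Big]-C^* .$$

For $K=1$ this is the perishable model of [14]. We show that the answer depends on where the memory of the demand process resides. If it resides in the last demand, censoring is free in the minimax sense. If it resides in a hidden state, censoring can change the exponent of $T$.

### 1.1 Algorithm Overview

Whenever stock is left over, the manager knows the state of the demand chain. She can then choose a *plan*, which lists the levels to use until stock is next left over. Our algorithm keeps a set of plausible plans for each state and prunes it in phases.

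About $\sqrt{NT}$ seasons are spent at full stock. They give a rough model, too inaccurate to rank the plans. An exact identity (Lemma 5) splits the error of this model into one term per period. Each term is linear in a vector of dimension about $KN$, and the same linear form can be sampled under any plan that stocks at least as much *in that one period*. We estimate these terms from the sales of plausible plans, which are cheap to run.

The vectors in the identity are themselves unknown. The main technical step (Lemma 7) shows that, with suitable weights, the regression does not amplify the errors made in estimating them.

### 1.2 Literature Review and Our Contributions

*Independent Demand.* Besbes and Muharremoglu [7] compare censored and uncensored regret for the repeated newsvendor. The closest model to ours is that of Han et al. [13]. They treat repeated seasons with carry-over and demands independent across periods, and they match the uncensored rate up to logarithms. Amiri et al. [2] allow independent demands whose law changes over time.

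*Arbitrary Demand.* Lugosi et al. [15] and Pineci and Xu [16] dispense with independence. Their benchmarks are stocking levels chosen in hindsight, rather than optimal policies that forecast from sales.

*Dependent Demand with a Known Law.* Bensoussan et al. [6] study the censored newsvendor with Markov demand. Song and Zipkin [18] analyze Markov-modulated demand, and Bayraktar and Ludkovski [5] a hidden and censored version. These papers take the law as given.

*Learning under Partial Observation.* Plevrakis [17] estimates a linear dynamical system from censored observations. For decision processes with i.i.d. exogenous inputs, Wan et al. [21] show that hiding the inputs multiplies the minimax regret by the square root of the dimension. A $1/\sqrt T$ rate alone therefore does not show that censoring is free; the dependence on $N$ must be determined too. Chen et al. [9] prove a $T^{-1/3}$ lower bound for multi-step revealing partially observed processes. Section 3.2 borrows their idea of a hidden combination that is costly to uncover, in a setting where actions cannot influence the hidden process.

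*Tools.* We use residual balancing [3], sample splitting [4], the log-determinant potential [1], action elimination [12], and the device of running one experts algorithm per state [11].

*Mathematical Contributions.*

- For integer first-order Markov demand, we determine the minimax regret jointly in $N$ and $T$, up to factors polynomial in $K$ and $\log(NT)$ (Theorems 2 and 9). No mixing, monotonicity or lower bound on probabilities is needed, and there is no burn-in term.
- For continuous Markov demand with $\beta$-Hölder transition densities, $\beta\le1$, we attain the exponent that is optimal with uncensored data (Theorem 10).
- For Markov-modulated demand and seasons of logarithmic length, we prove a polynomial gap between sales data and demand data, and identify the censored exponent (Theorem 11).

### 1.3 Organization

Section 2 treats integer Markov demand. Section 3 covers continuous and Markov-modulated demand, and Section 4 concludes. Three supporting proofs are in the appendices.

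## 2. Adaptive Inventory Control

### 2.1 Problem Formulation

Each season begins with on-hand inventory $x_1=0$. Period $k=1,\dots,K$ proceeds as follows.

(i) The manager raises the inventory to an integer level $y_k$ with $x_k\le y_k\le N$.

(ii) A nonnegative integer demand $D_k$ with finite mean occurs. She observes $\min\{D_k,y_k\}$.

(iii) She incurs the cost $h[y_k-D_k]^++b[D_k-y_k]^+$, and $x_{k+1}=\Upsilon([y_k-D_k]^+)$.

Here $\Upsilon$ is a known integer-valued function with $0\le\Upsilon(z)\le z$. The choices $\Upsilon(z)=0$ and $\Upsilon(z)=z$ give perishable and non-perishable inventory. Stock remaining after period $K$ is discarded, and $T$ is known.

The quantity $bD_k$ does not depend on the policy, so we may maximize instead the reward

$$\frac{b\min\{D_k,y_k\}-h[y_k-D_k]^++hN}{(b+h)NK}\in[0,1/K].$$

Regret in cost is $(b+h)NK$ times regret in reward.

*Paths.* A *node* of layer $k$ is a pair $(k,j)$ with $0\le j<N$. We add a node $o$ in layer $0$ and an endpoint $\dagger$. The *path* of a season consists of $o$, the nodes $(k,D_k)$ with $D_k<N$, and $\dagger$. A season at full stock reveals its path. If demand is Markov, so is the path. We write $P$ for the transition kernel of the path, and $G(u,v)$ for the probability that the path from $u$ visits $v$, with $G(u,u)=1$. Sums over nodes exclude $\dagger$.

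*Plans.* A *state* is a pair $s=(u,x)$, where $u$ is a node of some layer $k$ and $x$ is the inventory entering period $k+1$. The initial state is $s_0=(o,0)$. A *plan* at $s$ is a vector $a=(y_{k+1},\dots,y_K)$ of levels with $y_{k+1}\ge x$. It is followed for as long as stock-outs occur.

The pair $e=(u,a)$ is an *experiment*, and we write $y_l(e)$ for its levels. Its *outcome* is the first point of the path after $u$ that lies in

$$A(e)=\{(l,j):l>k,\ j<y_l(e)\}\cup\{\dagger\}.$$

Let $F(e)$ be the law of the outcome, and $F(e)f$ the mean of $f$ under this law. The reward $r(s,a,v)$ collected up to the outcome $v$, and the next state $s'(s,a,v)$, are known functions.

This defines a Markov decision process with at most $K+1$ steps. A sales-based policy is a history-dependent policy in this process, because its response to a run of stock-outs can be listed in advance. The benchmark is therefore the optimal value $V^*(s_0)$. We write $Q^*$ for the optimal state-plan values and $E^\pi$ for expectation in this process under $\pi$.

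*Conventions.* Let $\Lambda=C_0K\log(2KNT)$, where $C_0$ is a large absolute constant. We write $X\lesssim Y$ if $X\le C\Lambda^CY$ for an absolute constant $C$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(2KNT\Lambda)^Ce^{-\Lambda}$. We use at most $\Lambda^C(2KNT)^{CK}$ such events, so for large $C_0$ they all hold with probability at least $1-1/T$. Finally, put

$$m=\lceil\sqrt{NT}\,\rceil,\qquad \delta=N/m\le\sqrt{N/T}.$$

### 2.2 Correct-and-Prune Algorithm

**Assumption 1** *The sequence $D_1,\dots,D_K$ is a first-order Markov chain. Its initial law and transition probabilities are unknown, and the latter may depend on $k$.*

We may assume $T\ge N$ and $m\ge8\Lambda$, since otherwise the bound below is trivial.

An *evaluator* is a data-dependent pair $(w,\hat F)$ with the following property. For each fixed experiment $e$ and each fixed $[0,1]$-valued function $f$,

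$$|\hat F(e,f)-F(e)f|\le w(e)\quad\text{w.h.p.},\tag{1}$$

where the *width* $w(e)$ lies in $[0,1]$.

**Start-up.** Run $m$ seasons at full stock, and let $n_u$ be the number of visits to node $u$. Discard the nodes with $n_u<8\Lambda$. From now on, treat a demand at a discarded node as though it equaled $N$.

A policy for this modified demand can be simulated exactly. The manager follows it until she observes a discarded node. She then stocks $N$ for the rest of the season, which reveals everything the simulation needs.

**Phases.** Keep a set of *active* plans at each state, initially all plans. A policy is active if it uses only active plans. For $n=m,2m,4m,\dots$, up to the first value $n\ge T$, do the following.

1. Build independent evaluators $(w^k,\hat F^k)$, $k=0,\dots,K$, by Proposition 8 with parameter $n$.
2. Set $V^\pm=0$ at $\dagger$. For $k=K,\dots,0$, each state $s=(u,x)$ of layer $k$, and each active plan $a$, put $e=(u,a)$ and
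$$Q^\pm(s,a)=\hat F^k\big(e,\ r(s,a,\cdot)+V^\pm(s'(s,a,\cdot))\big)\pm w^k(e).$$
Let $V^\pm(s)$ be the maximum of $Q^\pm(s,a)$ over active $a$, projected onto $[0,1-k/K]$.
3. Deactivate $a$ at $s$ if $Q^+(s,a)<V^-(s)$.

The algorithm stops after season $T$.

**Theorem 2** *Under Assumption 1, for every $\Upsilon$ and all $K,N,T\ge1$, the Correct-and-Prune algorithm satisfies*

$$\Delta_T\le C\,\big(K\log(2KNT)\big)^C\,(b+h)\,N\sqrt{N/T},$$

*where $C$ is an absolute constant.*

### 2.3 Preliminaries

#### 2.3.1 Full-Stock Seasons

To prepare for Section 3.1, we work under a weaker hypothesis than Assumption 1.

**Condition 3** *There are a kernel $P$ and a known $\varepsilon\lesssim\delta$ such that the following holds. Given the demands up to a visit to $u$, the law of the rest of the path is within $\varepsilon$, in total variation, of the law of the $P$-chain from $u$. Moreover, either*

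*(a) $\varepsilon=0$, or*

*(b) $G(u,v)\lesssim1/N$ for all nodes $v\ne u$, and $N^3\ge T$.*

Assumption 1 gives case (a). The quantities $G$, $F$, $V^*$ and $E^\pi$ always refer to $P$. Let $q(u)$ be the true probability of visiting $u$.

A *batch* consists of $n_u$ continuations of the path from each retained node $u$, all independent. To collect one, take each layer in turn and run fresh full-stock seasons until every retained $u$ in that layer has been visited $n_u$ times. Keep the first $n_u$ continuations from $u$. With sums over retained nodes, define

$$\nu_u=\sum_v\frac{G(u,v)}{n_v}\ \ge\ \frac1{n_u},\qquad \|x\|_*^2=\sum_v\frac{x(v)^2}{n_v}.$$

**Lemma 4** *The following hold w.h.p.*

*(i) Every retained node satisfies $n_u/3\le mq(u)\le3n_u$, and a path meets a discarded node with probability $\lesssim\delta$.*

*(ii) A batch takes at most $12(K+1)m$ seasons.*

*(iii) One batch yields numbers $\hat\nu_u\ge\nu_u$ with $\sum_uq(u)\hat\nu_u\lesssim\delta$.*

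The proof is in Appendix A. The algorithm computes $\hat\nu$ once, and we condition on (i) and (iii) from now on.

By (i), modifying the demand changes $V^*(s_0)$ and the expected reward of each season by $\lesssim\delta$. The modified path is the original path restricted to retained nodes, so Condition 3 persists. All notation now refers to the modified path.

#### 2.3.2 An Identity for Censored Paths

Let $\mu(e)(v)$ be the probability that the path from the start of $e$ visits $v$ strictly before the outcome of $e$. In particular, $\mu(e)$ equals $1$ at the starting node and vanishes on $A(e)$.

Fix an experiment $e$ starting at $u$ in layer $k$, and a $[0,1]$-valued function $f$. Let $\bar P$ be any kernel that moves to later layers. Define $\alpha$ by backward recursion, with $\alpha=f$ on $A(e)$ and $\alpha=\bar P\alpha$ elsewhere.

For $k<l\le K$, let $g_l$ equal $\alpha-\bar P\alpha$ on layer $l$ and $0$ elsewhere. Define $\psi_l$ and $\theta_l$ by

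$$\psi_l=g_l+\bar P\psi_l,\qquad\psi_l(\dagger)=0,\qquad\theta_l=(P-\bar P)\psi_l .$$

A path meets layer $l$ at most once, so $|\psi_l|\le1$.

**Lemma 5** *If an experiment $e'$ starts at a node $u'$ of layer $k$ and $y_l(e')\ge y_l(e)$, then*

$$F(e')\psi_l-\psi_l(u')=\mu(e')\cdot\theta_l.\tag{2}$$

*Moreover,*

$$F(e)f=\alpha(u)+\sum_{l>k}\mu(e)\cdot\theta_l.\tag{3}$$

*Proof.* Summing the increments of $\psi_l$ along the path up to the outcome gives

$$F(e')\psi_l-\psi_l(u')=\mu(e')\cdot(P\psi_l-\psi_l)=\mu(e')\cdot(\theta_l-g_l).$$

The function $g_l$ is supported on the nodes $(l,j)$ with $j<y_l(e)$. These lie in $A(e')$, where $\mu(e')$ vanishes. This proves (2).

The functions $\alpha$ and $f(\dagger)+\sum_{l>k}\psi_l$ satisfy the same backward recursion and agree at $\dagger$, so they are equal. Also $F(e)f=F(e)\alpha$. Summing (2) over $l$ with $e'=e$ gives (3). □

#### 2.3.3 Construction of Evaluators

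We write $E^\pi[\sum w]$ for the expected total width of the experiments in a season.

**Proposition 6** *Let $\pi$ be a policy and $m\le n\le2T$. From $n$ seasons under $\pi$ and two batches, one can build an evaluator with*

$$E\Big[E^\pi\big[\textstyle\sum w\big]\Big]\lesssim\sqrt{N/n}.$$

The proof uses the next lemma, which is proved in Appendix B. Given a batch, let $\tilde\mu(e)$ be the empirical version of $\mu(e)$, computed from the paths that begin at the start of $e$.

**Lemma 7** *Assume case (a). Let $e_1,\dots,e_p$, with $p\le2T$, be fixed experiments starting at nodes $u_1,\dots,u_p$ of one layer. Let $\lambda_i\ge0$ satisfy $\sum_{i:u_i=u}\lambda_i^2\le n_u/\nu_u$ for every $u$. Then w.h.p., simultaneously for all $z\in\mathbb R^p$,*

$$\Big\|\sum_iz_i\lambda_i\big(\tilde\mu(e_i)-\mu(e_i)\big)\Big\|_*\lesssim\|z\|_2 .$$

*Proof of Proposition 6.* The first batch gives $\tilde\mu$. The first steps of the paths in the second batch give an empirical kernel $\bar P$.

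Fix a layer $k$. If season $i$ begins an experiment in this layer, call it $e_i$, with start $u_i$ and outcome $v_i$. For an experiment $e$ starting at $u$ in layer $k$, let $I_l(e)=\{i:y_l(e_i)\ge y_l(e)\}$. Define

$$\hat F(e,f)=\alpha(u)+\sum_{l>k}\ \sum_{i\in I_l(e)}z^l_i\big(\psi_l(v_i)-\psi_l(u_i)\big),$$

projected onto $[0,1]$. The weights $z^l$, chosen below, depend only on $e$, the $e_i$, and the first batch.

*A general error bound.* Put $x^l=\sum_iz_i^l\mu(e_i)-\mu(e)$. By Lemma 5, the error before projection is

$$\sum_{l>k}\Big\{\sum_iz_i^l\big(\psi_l(v_i)-F(e_i)\psi_l\big)+x^l\cdot\theta_l\Big\}.$$

Given the batches and the $e_i$, the outcomes $v_i$ are independent, with laws within $\varepsilon$ of $F(e_i)$. By Hoeffding's inequality, the inner sum is $\lesssim\|z^l\|_2+\varepsilon\|z^l\|_1$ in absolute value w.h.p.

For the term $x^l\cdot\theta_l$, condition on $x^l$ and expose the second batch from the last layer to the first. We have $\theta_l=0$ on layers $l$ and above. If $v$ lies in an earlier layer, the values of $\psi_l$ beyond that layer are determined before the samples from $v$ are exposed.

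Each of the $n_v$ sampled successors $v'$ of $v$ contributes $x^l(v)\big(P\psi_l(v)-\psi_l(v')\big)/n_v$. This has absolute value at most $2|x^l(v)|/n_v$, and its conditional mean has absolute value at most $2\varepsilon|x^l(v)|/n_v$. Azuma's inequality gives $|x^l\cdot\theta_l|\lesssim\|x^l\|_*+\varepsilon\|x^l\|_1$ w.h.p. Since $\|\mu(\cdot)\|_1\le K+1$, we obtain w.h.p.

$$|\hat F(e,f)-F(e)f|\lesssim\sum_{l>k}\Big(\|z^l\|_2+\|x^l\|_*+\varepsilon(1+\|z^l\|_1)\Big).\tag{4}$$

*Case (a).* Put $\tau_i^2=1+n\hat\nu_{u_i}/m$. Let $z^l$ minimize

$$\sum_i\tau_i^2z_i^2+\Big\|\sum_iz_i\tilde\mu(e_i)-\tilde\mu(e)\Big\|_*^2$$

over vectors supported on $I_l(e)$. Write $\varphi_i=\tilde\mu(e_i)/\tau_i$ and $\Sigma_0=\mathrm{diag}(n_v)$. The minimum value is

$$\kappa_l(e)^2=\tilde\mu(e)^\top\Big(\Sigma_0+\sum_{i\in I_l(e)}\varphi_i\varphi_i^\top\Big)^{-1}\tilde\mu(e).\tag{5}$$

By inequality (8) in Appendix A and Lemma 4(i), w.h.p. the number of $i$ with $u_i=u$ is at most $\frac32nq(u)+4\Lambda\le5nn_u/m$ for every $u$. The $e_i$ are independent of the first batch, so Lemma 7 applies with $\lambda_i=1/(\sqrt5\,\tau_i)$. It gives

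$$\Big\|\sum_iz_i^l\big(\tilde\mu(e_i)-\mu(e_i)\big)\Big\|_*\lesssim\kappa_l(e).$$

Applied to $e$ alone, Lemma 7 gives $\|\tilde\mu(e)-\mu(e)\|_*\lesssim\sqrt{\nu_u/n_u}\le\hat\nu_u$. Thus $\|x^l\|_*\lesssim\kappa_l(e)+\hat\nu_u$, and clearly $\|z^l\|_2\le\kappa_l(e)$. By (4), property (1) holds with

$$w(e)=\min\Big\{1,\ C\Lambda^C\Big(\hat\nu_u+\sum_{l>k}\kappa_l(e)\Big)\Big\}.$$

To bound the mean width, let $e_0$ be the layer-$k$ experiment of one more independent season under $\pi$. For a season with no such experiment, set $\varphi_i=0$ and $\tau_i=1$, and count its width as zero. Given the first batch, the seasons $0,\dots,n$ are exchangeable.

Order these seasons by decreasing $y_l(e_i)$, breaking ties at random and putting seasons without an experiment last. Let

$$\ell_i=\varphi_i^\top\Big(\Sigma_0+\sum_{j\text{ before }i}\varphi_j\varphi_j^\top\Big)^{-1}\varphi_i\le K+1.$$

Every predecessor of season $0$ belongs to $I_l(e_0)$, so (5) gives $\kappa_l(e_0)^2\le\tau_0^2\ell_0$. The matrices have dimension at most $KN+1$. By the matrix determinant lemma,

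$$\sum_{i=0}^n\ell_i\le(K+2)\sum_{i=0}^n\log(1+\ell_i)=(K+2)\log\frac{\det(\Sigma_0+\sum_i\varphi_i\varphi_i^\top)}{\det\Sigma_0}\lesssim N.$$

Exchangeability yields $E\ell_0\lesssim N/n$. Lemma 4(iii) gives $E\tau_0^2\lesssim1+nN/m^2\le3$. By the Cauchy–Schwarz inequality, $E\kappa_l(e_0)\lesssim\sqrt{N/n}$. The term $\hat\nu_u$ has mean $\lesssim\delta\lesssim\sqrt{N/n}$. Summing over $l$ and $k$ finishes case (a).

*Case (b).* Let $z^l$ be the uniform distribution on $J_l(e)=\{i\in I_l(e):u_i=u\}$, or zero if this set is empty. When the set is nonempty, $\|z^l\|_1=1$, $x^l(u)=0$, and $|x^l(v)|\le G(u,v)$ for $v\ne u$. Hence $\|x^l\|_*^2\lesssim\nu_u/N$. By (4), property (1) holds with

$$w(e)=\min\Big\{1,\ C\Lambda^C\Big(\varepsilon+\sqrt{\hat\nu_u/N}+\sum_{l>k}(1+|J_l(e)|)^{-1/2}\Big)\Big\},$$

which equals $1$ if some $J_l(e)$ is empty.

Order seasons $0,\dots,n$ as before. Then $1+|J_l(e_0)|$ is at least the rank of season $0$ among the seasons with the same starting node. The reciprocal ranks sum to at most $N(1+\log(n+1))$, so $E(1+|J_l(e_0)|)^{-1}\lesssim N/n$.

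The term $\sqrt{\hat\nu_u/N}$ has mean $\lesssim m^{-1/2}\le\sqrt{N/T}$, because $N^3\ge T$. Passing from the true law of $e_0$ to its law under $E^\pi$ adds at most $\varepsilon$. Summing over $l$ and $k$ completes the proof. □

Proposition 6 controls the widths under one policy, but pruning requires control under all active policies. Let $W_w(s)$ be the largest expected total width from state $s$ over active policies. An active policy may switch to the maximizing policy at any step, and $w\ge0$. Therefore, for every active $\pi$,

$$E^\pi\Big[\sum_{s\text{ visited}}W_w(s)\Big]\le(K+1)\,W_w(s_0).\tag{6}$$

**Proposition 8** *Let $m\le n\le2T$. From $\lesssim n$ seasons under active policies and $\lesssim1$ batches, one can build an evaluator with $E\,W_w(s_0)\lesssim\sqrt{N/n}$.*

The proof is in Appendix C.

### 2.4 Proof of the Rate of Convergence (Theorem 2)

We show that, under Condition 3,

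$$T\,V^*(s_0)-E[\text{total reward}]\lesssim\sqrt{NT}.\tag{7}$$

Theorem 2 follows on multiplying by $(b+h)NK/T$.

Consider a phase that begins with all optimal plans active. Let $w(e)=w^k(e)$ when $e$ starts in layer $k$. Let $W=W_w$, computed with the plans active at the start of the phase. Then $W(s_0)\le\sum_kW_{w^k}(s_0)$, so $E\,W(s_0)\lesssim\sqrt{N/n}$.

The functions to which $\hat F^k$ is applied take values in $[0,1]$. They depend only on the evaluators of later layers, so (1) applies to them. Backward induction gives, w.h.p.,

$$Q^-\le Q^*\le Q^+,\qquad V^-\le V^*\le V^+,$$

$$(Q^+-Q^-)(s,a)\le4w(e)+F(e)\big[(V^+-V^-)(s'(s,a,\cdot))\big].$$

A second induction shows that $(Q^+-Q^-)(s,a)$ and $(V^+-V^-)(s)$ are at most $4W(s)$.

An optimal plan has $Q^+(s,a)\ge V^*(s)\ge V^-(s)$, so it stays active. Any plan that stays active satisfies

$$V^*(s)-Q^*(s,a)\le(V^+-V^-)(s)+(Q^+-Q^-)(s,a)\le8W(s).$$

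The loss of a policy relative to $V^*(s_0)$ is the expected sum of these gaps over a season. By (6), each active policy of the next phase loses at most $8(K+1)W(s_0)$. That phase runs $\lesssim n$ seasons under active policies, with expected total loss $\lesssim\sqrt{Nn}$. The sum over phases is $\lesssim\sqrt{NT}$. Losses are nonnegative, so stopping at season $T$ can only reduce this sum.

The start-up, the first phase and all batches together take $\lesssim m$ seasons. Modifying the demand and replacing the true law by $P$ cost $\lesssim T\delta\le\sqrt{NT}$. The failure of a w.h.p. event costs at most $1$ in expectation. This proves (7). □

### 2.5 Example: The Rate Is Optimal Even with Uncensored Demand

**Theorem 9** *Let $b=h=1$, $K\ge2$ and $T\ge N\ge2$. For every $\Upsilon$ and every policy, even one that observes each demand as it occurs, some chain satisfying Assumption 1 gives $\Delta_T\ge cN\sqrt{N/T}$. Here $c>0$ is an absolute constant.*

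*Proof.* We use Assouad's method [20]. Let $M=\lfloor N/2\rfloor$, $\sigma\in\{-1,1\}^M$, and $\eta=c_1\sqrt{M/T}$ for a small constant $c_1$. Define the demands as follows.

- $D_1$ equals $M$ with probability $1/2$, and is otherwise uniform on $\{0,\dots,M-1\}$.
- $D_2$ is either *low* ($M$) or *high* ($N$). It is high with probability $1/2+\sigma_j\eta$ if $D_1=j<M$, and with probability $1/2$ otherwise.
- All later demands are high.

Stocking a conditional median in every period is optimal, even when demand is observed. With $y_1=M$, this policy uses only sales and is never constrained by leftover stock. Its cost is therefore $C^*$.

Given $D_1=j<M$, the expected cost of period 2 is convex, with slope $-2\sigma_j\eta$ between the low and high values. A level on the wrong side of their midpoint, or at the midpoint, loses at least $\eta N/2$.

Flipping $\sigma_j$ changes the law of all the data by a Kullback–Leibler divergence of at most $CT\eta^2/M\le1/2$. By Pinsker's inequality, in each season and for each $j$, the conditional probability of such a level is at least $1/4$ on average over $\sigma$. Hence $\Delta_T\ge\eta N/16$ for some $\sigma$. □

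## 3. Generalizations and Remarks

### 3.1 Continuous Demand

Now let demands and stocking levels be real numbers in $[0,1]$, with perishable or non-perishable inventory. Suppose that demand is a first-order Markov chain with transition densities $p_k(d,d')$, where $p_1$ is the initial density. For known $B$ and $\beta\in(0,1]$, assume that

$$|p_k(d,d')-p_k(\bar d,\bar d')|\le B\max\{|d-\bar d|,\,|d'-\bar d'|\}^\beta .$$

In this section the constants in $\lesssim$ may depend on $B$.

**Theorem 10** *For this class, there is a sales-based policy with*

$$\Delta_T\le C_B\,\big(K\log(2KT)\big)^C(b+h)\,T^{-\beta/(2\beta+1)}.$$

*Conversely, let $b=h=1$ and $K\ge2$, and let $B$ exceed a sufficiently large absolute constant. Then every policy, even one that observes demand, has $\Delta_T\ge c\,T^{-\beta/(2\beta+1)}$ for some chain in the class.*

*Proof.* Let $N=\lceil T^{1/(2\beta+1)}\rceil$ and $J_k=\lfloor ND_k\rfloor$. Run the algorithm on the integer demands $J_k$, and stock $y/N$ when it asks for $y$. The real sale determines $\min\{J_k,y\}$. The real leftover is at most $[y-J_k]^+/N$, so the policy is feasible. Its cost in a period is within $(b+h)/N$ of the integer cost divided by $N$.

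Let $p_k^N$ be obtained by averaging $p_k$ over the cells of the $N\times N$ grid. Then $|p_k-p_k^N|\le BN^{-\beta}$ and $p_k^N\le1+B$. Under $p^N$, the sequence $(J_k)$ is Markov. Hence Condition 3(b) holds with $\varepsilon=KBN^{-\beta}\lesssim\delta$, and (7) applies.

It remains to compare the benchmarks. Replacing $p$ by $p^N$ changes the optimal cost by at most $(b+h)K\varepsilon$. Under $p^N$ we have $D_k=(J_k+U_k)/N$, where the $U_k$ are independent uniform variables, independent of $(J_k)$.

An integer policy can therefore imitate any continuous policy. It draws its own $U_k$, and when the continuous policy asks for $y_k$, it stocks $y_k'=\max\{\lceil Ny_k\rceil,x_k'\}$, where $x_k'$ is its own inventory. Its sales determine the simulated sales, and induction gives $0\le y_k'-Ny_k\le k$.

Thus the optimal integer cost under $p^N$, divided by $N$, exceeds $C^*$ by at most $(b+h)K(\varepsilon+(K+1)/N)$. Together with (7), this gives $\Delta_T\lesssim(b+h)\sqrt{N/T}$, which is the upper bound.

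For the converse, repeat the proof of Theorem 9 with $M=\lceil T^{1/(2\beta+1)}\rceil$ and the following changes.

- $D_1$ has density $4[1-2d]^+$, whose median lies in $(1/8,1/2)$.
- Low and high demands have the symmetric triangular densities on $[1/2,5/8]$ and $[7/8,1]$. Later demands are independent and high.
- The interval $[0,1/8]$ is cut into $M$ equal cells, and $t_j$ is the tent function of height $1$ on cell $j$.
- Given $D_1=d$, the demand $D_2$ is high with probability $1/2+\eta\sum_j\sigma_jt_j(d)$.

Since $\eta=c_1\sqrt{M/T}\le CM^{-\beta}$, the Hölder condition holds with an absolute constant. The median policy is again feasible and sales-based, and the divergence bound is unchanged. The event $t_j(D_1)\ge1/2$ has probability at least $c/M$. On it, a level on the wrong side of $3/4$ loses at least $\eta/8$. Hence $\Delta_T\ge c\eta$ for some $\sigma$. □

### 3.2 Markov-Modulated Demand

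Let $\mathcal H$ be the class of laws on $\{0,1\}^K$ under which $D_k$ is a function of the current state of a hidden Markov chain with eight states. The transitions may depend on $k$.

**Theorem 11** *Let $N=1$, $b=7$ and $h=9$, with any $\Upsilon$.*

*(i) If $T\ge125$ and $K\ge24\log T+7$, then every sales-based policy has $\Delta_T\ge T^{-1/3}/100$ for some law in $\mathcal H$.*

*(ii) Some sales-based policy has $\Delta_T\lesssim T^{-1/3}$ throughout $\mathcal H$.*

*(iii) If demands are disclosed at the end of each season, some policy has $\Delta_T\lesssim T^{-1/2}$ throughout $\mathcal H$.*

The construction offers many pairs of signals. One signal of each pair is worth observing, but the two together are not. This creates exponentially many near-optimal policies, and comparing them requires wasteful stocking.

*Proof of (i).* Write $S=2D-1$ for the *sign* of a period. Relative to stocking nothing, stocking one unit earns $8S-1$ and reveals $S$. Stocking nothing reveals nothing.

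Between any two periods described below, we insert a period with certain demand $1$. Further such periods at the start bring the length to $K$. Stocking in an inserted period is optimal and clears the inventory. It therefore suffices to ignore these periods and to allow the manager all the policies of the perishable model.

*One block.* A block has three periods. The signs $S_1$ and $S_2$ are independent and uniform, and $S_3$ copies one of them, chosen by a fair coin. Stocking in either of the first two periods earns $-1$ in expectation. Stocking in the third earns the following.

| Signs observed | none | $+$ | $-$ | $++$ | mixed | $--$ |
|---|---|---|---|---|---|---|
| Expected earning | $-1$ | $3$ | $-5$ | $7$ | $-1$ | $-9$ |

After observing $S_1=+1$, stocking in period 2 is worth $5/2$, against $3$ for not stocking. After observing $S_1=-1$, it is worth $-1$, against $0$. If period 1 was not stocked, it is worth $1/2$, against $0$.

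So the block has value $1/2$. The optimal policies stock exactly one of the first two periods, and stock the third if and only if the observed sign is $+1$. Call any other decision a *mistake*. Each mistake costs at least $1/2$.

*The laws.* A season has $L=\lceil4\log T\rceil$ independent blocks, followed by a final period. Let $\eta=T^{-1/3}/4$. For $\sigma\in\{1,2\}^L$, let $\chi_\sigma$ be the product over $j$ of the sign in position $\sigma_j$ of block $j$.

Given the blocks, the final sign is $+1$ with probability $9/16$ under $\mathbb P_0$, and with probability $9/16+\eta\chi_\sigma$ under $\mathbb P_\sigma$. Stocking in the final period thus earns $0$ and $16\eta\chi_\sigma$, respectively.

These laws belong to $\mathcal H$. The hidden state holds three bits: the current sign, the running product, and a stored sign. In each block the stored sign is set to $S_1$, replaced by $S_2$ with probability $1/2$, and then emitted as $S_3$.

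Under $\mathbb P_\sigma$, a manager who knows $\sigma$ can observe the positions $\sigma_j$ without making a mistake. She earns $L/2+8\eta$ per season.

*Coverage.* Say that a season *covers* $\sigma$ if, in every block $j$, position $\sigma_j$ or position $3$ is stocked. If $\sigma$ is not covered, then one factor of $\chi_\sigma$ is uniform given the observations and the other factors. The final sign then has the same conditional law under $\mathbb P_\sigma$ as under $\mathbb P_0$.

Let $Z_\sigma$ be the number of seasons that cover $\sigma$. Let $R_0$ and $R_\sigma$ be the total regrets under the two laws. The blocks earn at most $L/2$ per season in expectation, so

$$R_\sigma\ge8\eta T-16\eta\,E_\sigma Z_\sigma .$$

The divergence between Bernoulli laws with parameters $9/16$ and $9/16+\eta'$, where $|\eta'|\le\eta\le1/4$, is at most $7\eta^2$. By the chain rule, the laws of the observations satisfy

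$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\sigma)\le7\eta^2E_0Z_\sigma .$$

The fraction of all $\sigma$ that a season covers is a product of one factor per block. In a block without a mistake, the factor is $1/2$ whenever the first observed sign is $-1$. Hence the factor, multiplied by the indicator of no mistake in the block, has conditional mean at most $3/4$ given the past.

The expected fraction covered is therefore at most $(3/4)^L$ plus the probability of a mistake. Summing over seasons, we find a $\sigma$ with

$$E_0Z_\sigma\le T(3/4)^L+2R_0\le1+2R_0 .$$

Suppose $R_0<T^{2/3}/100$. Then $E_0Z_\sigma\le T^{2/3}/16$, and the divergence is at most $7/256$. Pinsker's inequality gives $E_\sigma Z_\sigma\le T/16+T/8\le T/4$. Hence $R_\sigma\ge4\eta T=T^{2/3}$, which proves (i).

*Proof of (ii) and (iii).* Rounding the $O(K)$ parameters gives a $1/T$-net of $\mathcal H$ in total variation, of logarithmic size $H=O(K\log(2KT))$. From $n$ independent samples, the minimum distance estimate over such a net has expected total variation error $O(1/T+\sqrt{H/n})$ [10, Chapter 7]. A sales-based policy that is optimal for the estimate loses at most $2(b+h)K$ times this error.

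For (ii), stock fully for $\lceil T^{2/3}\rceil$ seasons and then use that policy. For (iii), re-estimate after every season. □

### 3.3 Remarks

*Theorem 2 fails for second-order chains.* In the proof of Theorem 11(i), let the demand in each inserted period take a value in $\{1,2,3,4\}$ that encodes the running product and the stored sign. Demand is then a second-order Markov chain. Since $N=1$, sales and regret are unchanged. So when demand may exceed capacity, one cannot weaken Assumption 1 to second order.

*Ordering costs.* The proof of (7) uses only that rewards are known, bounded functions of inventories, levels and sales. Theorem 2 therefore extends to arbitrary known ordering costs, including fixed costs, with $(b+h)N$ replaced by the range of the one-period profit.

## 4. Conclusion

The principle behind [14], that sales data support learning as fast as demand data, extends to first-order Markov demand. It holds for integer demand and for Hölder transition densities with $\beta\le1$, even though the benchmark solves a partially observed control problem. It fails once a small hidden state drives demand.

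Several questions remain open. We have not optimized the power of $K$, and the algorithm enumerates up to $(N+1)^K$ plans per state. We also do not treat smoothness $\beta>1$, or a single long trajectory without seasonal resets.

## Appendix A. Proof of Lemma 4

Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,H]$ with mean $x$, and let $\gamma\in(0,1]$. Bernstein's inequality implies that, with probability at least $1-2e^{-\Lambda}$,

$$|\bar X-x|\le\gamma x+\frac{2H\Lambda}{\gamma n}.\tag{8}$$

We take $\gamma=1/2$ in this proof.

(i) We have $|n_u-mq(u)|\le mq(u)/2+4\Lambda$. If $n_u\ge8\Lambda$, this gives $n_u/3\le mq(u)\le3n_u$. Otherwise $q(u)\le24\Lambda/m$, and there are at most $KN$ such nodes.

(ii) In $12m$ seasons, a retained node $u$ is visited at least $6mq(u)-4\Lambda\ge n_u$ times.

(iii) Consider the statistic $\sum_{v\in\omega}1/n_v\in[0,K+1]$ of a path $\omega$ from $u$. Let $\nu_u'\ge1/n_u$ be its true mean and $\bar\nu_u$ its average in the batch. Condition 3 gives $|\nu_u'-\nu_u|\le(K+1)\varepsilon$. Set

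$$\hat\nu_u=2\bar\nu_u+(K+1)(8\Lambda/n_u+\varepsilon).$$

By (8), $\nu_u\le\hat\nu_u\lesssim\nu_u'+\varepsilon$. Finally, $\sum_uq(u)\le K+1$, and (i) gives

$$\sum_uq(u)\nu_u'\le(K+1)\sum_v\frac{q(v)}{n_v}\lesssim\delta.\qquad\square$$

## Appendix B. Proof of Lemma 7

We use the matrix Bernstein inequality [19, Theorem 1.6]. Let $Y_j$ be independent, centered $d_1\times d_2$ matrices with $\|Y_j\|\le H$. Suppose that $\|\sum_jEY_jY_j^\top\|$ and $\|\sum_jEY_j^\top Y_j\|$ are at most $\varsigma^2$. Then

$$\mathbb P\Big\{\Big\|\sum_jY_j\Big\|\ge t\Big\}\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\varsigma^2+Ht/3}\Big).$$

For a path $\omega$ of the batch that starts at a node $u$ of the given layer, define the matrix

$$X_\omega(i,v)=\frac{\lambda_i\,\mathbf 1[u_i=u]\ \mathbf 1[\omega\text{ visits }v\text{ before the outcome of }e_i]}{n_u\sqrt{n_v}}.$$

These matrices are independent. The $(i,v)$ entry of $\sum_\omega(X_\omega-EX_\omega)$ is $\lambda_i(\tilde\mu(e_i)-\mu(e_i))(v)/\sqrt{n_v}$. We must show that this sum has spectral norm $\lesssim1$.

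Let $\lambda^u_i=\lambda_i\mathbf 1[u_i=u]$ and $\xi_\omega(v)=\mathbf 1[v\in\omega]/\sqrt{n_v}$. Entrywise, $0\le X_\omega\le\lambda^u\xi_\omega^\top/n_u$. Also,

$$\|\lambda^u\|_2^2\le n_u/\nu_u\le n_u^2,\qquad\|\xi_\omega\|_2^2\le K+1,\qquad E\|\xi_\omega\|_2^2=\nu_u .$$

The spectral norm of a nonnegative matrix is monotone in its entries. Hence $\|X_\omega\|\le\sqrt{K+1}$. Since the vectors $\lambda^u$ have disjoint supports,

$$\Big\|\sum_\omega EX_\omega X_\omega^\top\Big\|\le\Big\|\sum_u\frac{\nu_u}{n_u}\lambda^u(\lambda^u)^\top\Big\|\le1 .$$

The vector $\xi_\omega$ has at most $K+1$ nonzero entries, so $\xi_\omega\xi_\omega^\top\preceq(K+1)\,\mathrm{diag}(\xi_\omega(v)^2)$. Writing $E_u$ for expectation over a path from $u$, we get

$$\Big\|\sum_\omega EX_\omega^\top X_\omega\Big\|\le\Big\|\sum_un_uE_u[\xi_\omega\xi_\omega^\top]\Big\|\le(K+1)\max_v\sum_u\frac{n_uG(u,v)}{n_v}\le9(K+1).$$

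The last step uses Lemma 4(i) and $\sum_uq(u)G(u,v)\le q(v)$, which holds because $u$ ranges over one layer.

Centering can only decrease the two second moments in the semidefinite order. The matrix Bernstein inequality, with $H=2\sqrt{K+1}$ and $t=C\Lambda\sqrt{K+1}$, completes the proof. □

## Appendix C. Proof of Proposition 8

Several evaluators can be merged by using, for each experiment, the one with the smallest width. We begin with the trivial evaluator $w\equiv1$ and improve it in $\lceil\log_2T\rceil$ stages.

We use the polynomially weighted forecaster [8, Corollary 2.1]. It weights each of $M$ actions by the positive part of its cumulative regret, raised to the power $p-1$, where $p\ge2$. Over any $R$ rounds with gains in $[0,H]$, its regret is at most $H\sqrt{R(p-1)M^{2/p}}$. The rule is scale invariant, so $H$ need not be known.

Take $p=\Lambda$, $\gamma=1/(8K+8)$ and $R=\lceil3\Lambda/\gamma^2\rceil$. Since $M\le(N+1)^K\le e^{\Lambda/2}$, the regret per round is at most $\gamma H$.

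Consider a stage that begins with width $w$, and put $W=W_w$. Start a new forecaster at each state, with the active plans as its actions. In round $j=1,\dots,R$, do the following.

1. Let $\pi_j$ be the randomized policy given by the forecasters. Apply Proposition 6 to $\pi_j$, obtaining a width $w_j$.
2. Let $Q_j(s,a)$ be the expected total of $\min\{w,w_j\}$ when plan $a$ is used at $s$ and $\pi_j$ is followed afterwards. Let $V_j(s)$ be its mean under $\pi_j(\cdot\mid s)$.
3. Draw a fresh batch. For $s=(u,x)$, estimate $Q_j(s,a)$ by averaging the corresponding total over the $n_u$ paths from $u$. Give these estimates $\tilde Q_j(s,\cdot)$ to the forecaster at $s$ as its gains.

For active $a$ we have $0\le Q_j(s,a)\le W(s)$. By (8) and Condition 3, w.h.p.,

$$|\tilde Q_j(s,a)-Q_j(s,a)|\le\gamma W(s)+\zeta_u,\qquad\text{where }\zeta_u\lesssim1/n_u+\varepsilon .$$

The gains at $s$ therefore lie in $[0,2W(s)+\zeta_u]$. The forecaster's guarantee gives, for all $s$ and all active $a$,

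$$\frac1R\sum_j\big(Q_j(s,a)-V_j(s)\big)\le4\gamma W(s)+3\zeta_u.\tag{9}$$

For any active policy $\pi$, telescoping along a season gives

$$E^\pi\Big[\sum\min\{w,w_j\}\Big]=V_j(s_0)+E^\pi\Big[\sum_{(s,a)\text{ visited}}\big(Q_j(s,a)-V_j(s)\big)\Big].$$

Average this identity over $j$, and apply (9) and (6). By Lemma 4(i) and Condition 3, the expected sum of $\zeta_u$ along a path is $\lesssim\delta$. For the merged width $w'=\min\{w,w_1,\dots,w_R\}$, we obtain

$$W_{w'}(s_0)\le\frac12W_w(s_0)+\frac1R\sum_jE^{\pi_j}\Big[\sum w_j\Big]+C\Lambda^C\delta .$$

By Proposition 6, the last two terms have expectation $\lesssim\sqrt{N/n}$. The failure of a w.h.p. event adds at most $(K+1)/T$ to the expectation. Initially $W_w(s_0)\le K+1$, so after $\lceil\log_2T\rceil$ stages we have $E\,W_w(s_0)\lesssim\sqrt{N/n}$.

There are $\lesssim1$ rounds in all, and each uses $n$ seasons under an active policy and three batches. □
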